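# Dimension-Free Reaching Times without Demonstrations for Locally Controllable Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for controlling an unknown Lipschitz system typically require exponentially many samples in the state dimension. We determine which physical laws remove this dependence from target reachability. We consider unknown lossless systems with bounded derivatives, arbitrarily weak actuators, and uniformly controllable linearizations along free motions. The learner can restart from its initial state and measures the state, drift and energy gradient with small errors. It is given a path to the target inside an energy sublevel set, which need not be dynamically feasible, and it must stay near that set. We prove that it reaches the target without demonstrations, ergodicity or convexity. The number of control steps depends only on the energy, path length, input bound, tolerance, and regularity and controllability constants. Each step takes linearly many experiments to learn. The bound is exponential in these parameters in general, and polynomial under the time-reversal symmetry of mechanics. For fully actuated particles in an unknown potential, a single trajectory with state measurements suffices. Conversely, under the energy constraint, canonical symplectic systems can require exponential time even when the model is known, and with dissipation the learning time can be exponential in the dimension.

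## I. Introduction

Learning to control a linear system takes polynomially many samples when its controllability constants are moderate [1]. For Lipschitz dynamics, the known bounds for stabilization are exponential in the state dimension [2], and for estimating reachable sets from independent samples this growth is unavoidable [3]. Local models avoid it, but give local conclusions, such as approximately stationary policies [4] or motion inside a provably reachable set [5].

Ouyang, Liu and Mallada [6] proposed that Hamiltonian structure could give global guarantees at a cost that does not grow with the dimension. Their chain policy replays demonstrated control snippets and waits for the free motion to return to a state where one applies. Their bound on the number of snippets assumes ergodic energy layers, a strongly convex Hamiltonian and time-optimal demonstrations. Their bound on the reaching time takes the return times as given. The classical controllability theorems for conservative systems [7], [8] also rest on recurrence and give no time bound, while covering estimates for the return time of pseudo-orbits have the dimension in the exponent [9]. This leaves open whether physical structure removes the exponential cost or only moves it from data to waiting time.

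We show that the cost is removed for locally controllable systems, by a mechanism that does not use recurrence. Let $E$ be the available energy and $D$ the length of a path to the target at energy at most $E$. Let $r$ be the control resolution defined in (4); its inverse is polynomial in the local constants. Under the assumptions and data model of Section II, the results are as follows.

| Structure of the drift | Cost | Result |
|---|---|---|
| Dissipative | learning time can be $e^{\Omega(n)}$ | Proposition 1 |
| Lossless | at most $\lceil D/r\rceil e^{3E/r^2}$ steps | Theorem 1 |
| Canonical symplectic | no polynomial bound exists | Theorem 4 |
| Lossless and reversible | at most $4\lceil D/r\rceil(1+E/r^2)$ steps | Theorem 2 |

Thus energy conservation removes the dimension, and time reversal removes the remaining exponential. Symplectic structure is not needed for the first effect and is not enough for the second. The upper bounds allow any number of energy wells and ergodic components. Theorem 3 removes the restarts for fully actuated particles.

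Several ingredients are known. Control by extracting energy goes back to Jurdjevic and Quinn [10], and damping times for one weakly actuated pendulum are estimated in [11]. We count descent steps as in smooth nonconvex optimization [12], and we learn local models along a trajectory in the spirit of [4]. Theorems 2 and 3 build on the double U-turn of Joly and Laurent [13], who combine damping, reversal and compactness to prove controllability of a known wave equation. Here the maneuver is assembled from recorded data and repeated along a path, which gives an explicit bound. To our knowledge, the recursion behind Theorem 1 and the example in Theorem 4 are new.

Section II sets up the problem. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V discusses what remains open.

*Notation:* Norms are Euclidean or induced operator norms. We write $\mathcal B_r(x)$ for a closed ball, $\mathrm d(x,S)$ for the distance to a set, $e_i$ for the coordinate vectors and $B^\dagger$ for the pseudoinverse. The letters $c$ and $C$ denote positive absolute constants.

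## II. Preliminaries and Problem Formulations

### A. Hamiltonian System

We use the model class of [6], with a disturbance added.

**Definition 1 (Lossless Hamiltonian System).** The state $x\in\mathbb R^n$ obeys
$$\dot x=f(x)+G(x)u+d,\qquad f(x)=J(x)\nabla H(x),\tag{1}$$
where $J(x)$ is skew-symmetric, the input satisfies $\|u\|\le\bar u$, and the disturbance satisfies $\|d\|\le\omega$.

The flow $\phi_t$ of $f$ conserves $H$. It need not preserve volume or be recurrent. We write $\mathcal X_E:=\{H\le E\}$.

**Assumption 1 (Regularity).** We have $H\ge0$. For some $L\ge1$, the norms of $J$ and $G$ are at most $L$, and the maps $\nabla H$ and $f+Gu$, for each $\|u\|\le\bar u$, are $L$-Lipschitz.

Fix $\tau>0$ and a partition of $(0,\tau]$. A *snippet* $a\in\mathbb R^\ell$ lists the values of an input that is constant on each piece. Let $F(x,a)$ be the state reached from $x$ at time $\tau$ when $d=0$, and let $\Phi:=F(\cdot,0)=\phi_\tau$. A *step* is the execution of one snippet.

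**Assumption 2 (Local Controllability).** The derivative $DF$ is $M$-Lipschitz on $\mathbb R^n\times\mathcal B_{\bar u}(0)$. For some $\sigma>0$, the matrix $B=\partial_aF(x,0)$ satisfies $BB^\top\succeq\sigma^2I$ whenever $\mathrm d(x,\mathcal X_E)\le1$.

We collect the constants in
$$\beta:=\max\{10,\ L,\ e^{L\tau},\ M,\ 1/\sigma\}.$$
Then $2\tau\le\beta$. For $|t|\le\tau$, the map $\phi_t$ is $\beta$-Lipschitz, and Grönwall's inequality and Taylor's formula give
$$\|\phi_t(x)-x\|\le\beta\|\nabla H(x)\|,\tag{2}$$
$$H(x+v)\le H(x)+\nabla H(x)^\top v+\tfrac\beta2\|v\|^2.\tag{3}$$

**Remark 1.** Consider $\ddot q=-\nabla V(q)+u$, which covers both examples in [6]. Use two equal pieces and a small $\tau$. For $V=0$ the smallest singular value of $B$ is of order $\tau^2$, and the potential perturbs $B$ by $O(\tau^3)$. Hence $\beta$ depends only on bounds for $D^2V$ and $D^3V$.

Assumption 2 also allows underactuation, but with few actuators $\sigma$ may be very small, as it can be for linear systems. "Dimension-free" always means that $n$ does not appear once the displayed constants are fixed. Assumption 2 is not made in [6], so the two sets of hypotheses are not nested.

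### B. Target Reachability Problem

**Problem 1 (Target Reachability under an Energy Constraint).** Let $\gamma\subset\mathcal X_E$ be a given path of length $D>0$ from $x_0$ to $x^\star$, and let $\epsilon>0$. Steer (1) from $x_0$ to $\mathcal B_\epsilon(x^\star)$ while keeping $\mathrm d(x,\mathcal X_E)\le\epsilon$ at all times, including during learning.

The path is purely geometric. One may always take the straight segment and let $E$ be the maximum of $H$ on it. Our algorithms do not use the value of $E$. Since $\bar u$ may be much smaller than the drift, the system generally cannot follow $\gamma$.

**Definition 2 (Data Model).** The learner knows $\gamma$, $\epsilon$, $\bar u$, $\beta$ and the format of the snippets. It does not know $H$, $J$ or $G$. It runs *episodes*, each starting within $\omega$ of $x_0$. At the times $k\tau$ it measures $x$, $f(x)$ and $\nabla H(x)$ at the current state, each with an arbitrary error of norm at most $\omega$.

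The vector $f(x)$ is the velocity of the state with the input switched off. The gradient can be computed from $x$ when $H$ is known, as in [6], and from $f(x)$ when $J$ is canonical.

### C. Chain Policies

We use three scales:
$$\rho:=\beta^{-22}\min\{1,\bar u,\epsilon\},\qquad r:=\beta^{-5}\rho,\qquad\eta:=\beta^{-6}r.\tag{4}$$
The exponents are chosen for ease of checking and are not optimized.

**Definition 3 (Chain and Chain Policy).** A *chain* is a sequence of nodes $z_0=x_0,z_1,\dots,z_N$ with
$$\|z_{k+1}-\Phi(z_k)\|\le\rho,\qquad\mathrm d(z_k,\mathcal X_E)\le\eta.$$
We call $\|z_{k+1}-\Phi(z_k)\|$ a *jump*. A *chain policy* applies at step $k$ a snippet that is an affine function of the measured state.

Unlike the policies of [2], [6], these use their nodes in order and correct each snippet by feedback.

**Definition 4 (Reading and Planner).** A *reading* at a node $z$ is a triple $(\hat y,\hat g,\hat f)$ whose entries are within $\eta$ of $\Phi(z)$, $\nabla H(\Phi(z))$ and $f(z)$, respectively. A *planner* extends a chain one node at a time, using only readings at nodes already in the chain.

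## III. Reachability in Hamiltonian Systems

We first show that any planner can be run on the unknown system. We then give two planners, one for all lossless systems and a faster one for reversible systems.

### A. From Experiments to Chain Policies

**Lemma 1 (Realization of a Planner).** Let Assumptions 1 and 2 hold, and let $\omega\le\rho^2/(n+\ell)$. Using at most $n+\ell+1$ episodes per node, a learner can supply the readings to any planner and construct a chain policy that ends within $\epsilon$ of the last node. The episodes for node $z_k$ last $k+1$ steps. All episodes, and the final policy, respect the input bound and stay within $\epsilon$ of $\mathcal X_E$.

*Proof.* Put $\theta=\beta^{-18}$ and $\kappa=\beta^4\theta$, and note that $\beta^4\rho\le\theta$. We construct, by induction on $k$, models $(c_k,A_k,B_k)$ with
$$\|c_k-\Phi(z_k)\|\le\theta\rho,\qquad\|[A_k\ B_k]-DF(z_k,0)\|\le\theta.\tag{5}$$

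**Step 1: One feedback step.** Given (5), we have $\|A_k\|,\|B_k^\dagger\|\le2\beta$. For $x\in\mathcal B_\rho(z_k)$ and $z\in\mathcal B_{2\rho}(\Phi(z_k))$, define
$$\alpha_k(x,z):=B_k^\dagger\big(z-c_k-A_k(x-z_k)\big),\qquad T_k(x,z):=F(x,\alpha_k(x,z)).$$
The map $(x,z)\mapsto(x,\alpha_k)$ is $\beta^3$-Lipschitz and takes values in $\mathcal B_{\beta^3\rho}((z_k,0))$. On this ball the model error
$$F(x,a)-c_k-A_k(x-z_k)-B_ka$$
is $2\theta$-Lipschitz, and at the center its norm is at most $\theta\rho$. At $a=\alpha_k$ it equals $T_k-z$. Hence
$$\|T_k(x,z)-z\|\le\kappa\rho,\qquad T_k(x,z)-z\ \text{ is $\kappa$-Lipschitz in }(x,z).\tag{6}$$
Also, $\partial_zT_k=\partial_aF\,B_k^\dagger$ is $4\beta^3$-Lipschitz in $z$.

**Step 2: Repeatability.** Let $\hat x_k$ be the measured state at time $k\tau$, with the convention $\hat x_0:=x_0$. Grönwall's inequality gives
$$\|\hat x_{k+1}-F(\hat x_k,a_k)\|\le3\beta\omega.\tag{7}$$
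The chain policy is $a_k=\alpha_k(\hat x_k,z_{k+1})$. Define its noise-free trajectory by $\bar x_0=x_0$ and $\bar x_{k+1}=T_k(\bar x_k,z_{k+1})$. By (6), (7) and induction, every run of the policy satisfies
$$\|\bar x_k-z_k\|\le\kappa\rho,\qquad\|\hat x_k-\bar x_k\|\le6\beta\omega.\tag{8}$$
In particular, the true and measured states lie within $2\kappa\rho$ of $z_k$.

**Step 3: The reading.** Suppose that the models before $z_k$ are known. In a *base episode*, run the policy to $z_k$ and then apply $a=0$. The final state is within $3\beta\kappa\rho$ of $\Phi(z_k)$. The last two measurements therefore give a reading, since their errors are at most $3\beta^2\kappa\rho+\omega\le\beta^3\kappa\rho=\eta$.

**Step 4: The next model.** Let $k\ge1$ and $b=\rho/\sqrt{n+\ell}$, so that $\omega\le b^2$. Run $n$ variants of the base episode in which step $k-1$ aims at $z_k+be_i$. Run $\ell$ further variants in which the last snippet is $be_i$. In episode $i$, denote the measured start, the snippet and the measured end of the last step by $x^i,a^i,y^i$. The index $0$ refers to the base episode. Let $U$ and $Y$ have the columns
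$$U_i=(x^i-x^0,\ a^i)/b,\qquad Y_i=(y^i-y^0)/b.$$

Put $S=\partial_zT_{k-1}(\bar x_{k-1},z_k)$, so that $\|S-I\|\le\kappa$. By Taylor's formula and (6)–(8), each column of $U-\operatorname{diag}(S,I)$ has norm at most $2\beta^3b+12\beta\omega/b\le3\beta^3b$. Thus $\|U-I\|\le\kappa+3\beta^3\rho\le1/2$.

By (7) and Taylor's formula, each column of $Y-DF(x^0,0)U$ has norm at most $2\beta b+6\beta\omega/b\le8\beta b$. Therefore $[A_k\ B_k]:=YU^{-1}$ is within $16\beta\rho+\beta\rho\le\theta$ of $DF(z_k,0)$. Finally, $c_k:=y^0-A_k(x^0-z_k)$ has error at most $3\beta\omega+4\theta\kappa\rho\le\theta\rho$. This proves (5).

For $k=0$, use only the base episode and the input variants. The matrix $A_0$ always multiplies $\hat x_0-z_0=0$, so it may be taken to be exact in the analysis.

**Step 5: Constraints.** Every step starts within $2\rho$ of a node $z_k$ and uses $\|a\|\le\beta^3\rho\le\bar u$. It stays within $\beta(2\rho+\beta^3\rho+\omega)$ of $\phi_t(z_k)$, which is within $\beta\eta$ of $\mathcal X_E$. The sum of these distances is at most $\beta^5\rho\le\epsilon$. The final accuracy follows from (8). ∎

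### B. Target Reachability via Energy Descent

Given a reading at $z$, put $g:=\|\hat g\|$. We call $z$ *slow* if $g\le4\beta r$, in which case $\|\nabla H(\Phi(z))\|\le5\beta r$. Otherwise we define
$$z^\downarrow:=\hat y-r\hat g/g.$$

**Lemma 2 (Energy Descent).** If $z$ is not slow, then $\|z^\downarrow-\Phi(z)\|\le2r$ and $H(z^\downarrow)\le H(z)-\frac34rg$.

*Proof.* The jump is at most $r+\eta$. Since $H(\Phi(z))=H(z)$, inequality (3) gives
$$H(z^\downarrow)-H(z)\le-rg+\eta g+\eta(r+\eta)+\tfrac\beta2(r+\eta)^2\le-0.99\,rg+0.6\,\beta r^2.$$
The claim follows from $\beta r<g/4$. ∎

The difficulty is to move against a drift that the input cannot cancel. Algorithm 1 lets the drift carry the state for one step while lowering the energy. It then walks upstream for twice that flow time, by recursive calls at the lower energy. The drift finally returns the state to where it began, and the last jump places it at the desired neighboring point.

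**Algorithm 1:** $\mathrm{Move}(x,x')$, where $x$ is the last node and $\|x'-x\|\le r$.

1. Take a reading at $x$. If $x$ is slow, append $x'$ and return.
2. Append $w_0:=x^\downarrow$. Set $P:=\lceil\beta^{12}g/r\rceil$ and $h:=2\tau/P$.
3. For $i=0,\dots,P-1$, let $\hat f_i$ be the drift read at $w_i$, set $w_{i+1}:=w_i-h\hat f_i$, and call $\mathrm{Move}(w_i,w_{i+1})$.
4. Append $x'$.

**Theorem 1 (Dimension-Free Reachability).** Let Assumptions 1 and 2 hold, and let $\omega\le\rho^2/(n+\ell)$. In the data model of Definition 2, a deterministic learner solves Problem 1 with a chain policy of
$$N\le\lceil D/r\rceil\,e^{3E/r^2}$$
steps. It uses at most $(n+\ell+1)N$ episodes, each of at most $N$ steps.

*Proof.* We claim that, for $x,x'\in\mathcal X_E$, the call $\mathrm{Move}(x,x')$ extends the chain to $x'$ by at most $e^{3H(x)/r^2}$ nodes, all in $\mathcal X_E$. Applying this to $\lceil D/r\rceil$ consecutive pieces of $\gamma$ and invoking Lemma 1 proves the theorem. We prove the claim by induction on $\lfloor H(x)/r^2\rfloor$.

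**Step 1: Slow nodes.** If $x$ is slow, apply (2) at $\Phi(x)$ with $t=-\tau$. It gives $\|x'-\Phi(x)\|\le r+5\beta^2r\le\rho$. This covers the base case, because Lemma 2 and $H\ge0$ force $x$ to be slow when $H(x)<r^2$. From now on, $g>4\beta r$.

**Step 2: Size of the upstream moves.** We have $\|\nabla H(w_0)\|\le g+\eta+2\beta r\le2g$. The distances $d_i=\|w_i-w_0\|$ therefore satisfy
$$d_{i+1}\le(1+Lh)d_i+3Lgh.$$
Hence $d_i+3g\le3ge^{2L\tau}\le3\beta^2g$, and
$$\|\nabla H(w_i)\|,\ \|f(w_i)\|,\ \|\hat f_i\|\le L(d_i+3g)\le\beta^4g.\tag{9}$$
Since $Ph\le\beta$, we have $gh\le\beta^{-11}r$. In particular $\|w_{i+1}-w_i\|\le r$.

**Step 3: The recursive calls have lower energy.** Skew-symmetry gives $\nabla H^\top f=0$. By (3) and (9),
$$H(w_{i+1})-H(w_i)\le\beta^4g\eta h+\tfrac12\beta^9g^2h^2.$$
The sum of $P$ such terms is at most $rg/\beta+rg/(2\beta)\le rg/4$. With Lemma 2, this gives
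$$H(w_i)\le H(x)-rg/2,\qquad0\le i\le P.\tag{10}$$
Since $rg/2>r^2$, the induction hypothesis applies to every recursive call.

**Step 4: The last jump.** By (9) and $Lh\le1/2$, one Euler step satisfies
$$\|w_{i+1}-\phi_{-h}(w_i)\|\le h\eta+\beta^5gh^2.$$
The remaining flow amplifies each such error by at most $\beta^2$. Thus
$$\|w_P-\Phi^{-2}(w_0)\|\le\beta^3(\eta+\beta^5gh)\le r.$$
Since $\|w_0-\Phi(x)\|\le2r$, we obtain
$$\|x'-\Phi(w_P)\|\le r+\|x-\Phi^{-1}(w_0)\|+\|\Phi^{-1}(w_0)-\Phi(w_P)\|\le4\beta r\le\rho.$$

**Step 5: Counting.** Put $t=g/r>4\beta\ge40$. Then $P+2\le t^{13}\le e^{3t/2}$. By (10), each recursive call appends at most $e^{3H(x)/r^2-3t/2}$ nodes, and this quantity is at least $1$. The total is at most
$$(P+2)\,e^{3H(x)/r^2-3t/2}\le e^{3H(x)/r^2}.\qquad∎$$

**Remark 2.** The planning argument uses neither compactness nor an invariant measure. Under Assumption 1 it holds unchanged in a Hilbert space, where it joins any two points of a rectifiable path in $\mathcal X_E$ by a pseudo-orbit of explicitly bounded length.

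### C. Polynomial-Time Reachability via Time Reversal

The recursion is expensive because every return trip must be constructed. In a reversible system, the outward trip already describes one.

**Assumption 3 (Time Reversal).** The learner knows an orthogonal matrix $R$ with $R^2=I$ such that $H(Rx)=H(x)$ and $f(Rx)=-Rf(x)$. Moreover, $\|x-Rx\|\le L\|\nabla H(x)\|$ on $\mathcal X_E$.

For a canonical mechanical system with $H=\frac12p^\top\mathsf M(q)^{-1}p+V(q)$, this holds with $R(q,p)=(q,-p)$ as soon as $L\ge2\sup\|\mathsf M\|$. No symmetry of $G$ is required.

**Theorem 2 (Polynomial Reachability).** If Assumption 3 is added to the hypotheses of Theorem 1, its conclusion holds with
$$N\le4\lceil D/\rho\rceil\,(1+E/r^2).$$

*Proof.* Reversibility gives $Rz=\Phi(R\Phi(z))$ for all $z$.

**Step 1: Braking.** Starting from a node $w_0\in\mathcal X_E$, append $w_{k+1}=w_k^\downarrow$ until a slow node $w_K$ is reached. By Lemma 2, these nodes lie in $\mathcal X_E$ and $K\le E/r^2$. Put $y=\Phi(w_K)$ and append its estimate $\hat y$. Assumption 3 gives $\|y-Ry\|\le5\beta^2r$.

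**Step 2: Retracing.** Append $Rw_K,\dots,Rw_0$. The jumps satisfy
$$\|Rw_K-\Phi(\hat y)\|=\|\Phi(Ry)-\Phi(\hat y)\|\le6\beta^3r,$$
$$\|Rw_k-\Phi(Rw_{k+1})\|\le\beta\|\Phi(w_k)-w_{k+1}\|\le2\beta r.$$
Both bounds are below $\rho/2$. We may therefore replace the last node by any point of $\mathcal X_E\cap\mathcal B_{\rho/2}(Rw_0)$. This round uses $2K+2$ nodes.

**Step 3: Following the path.** Choose points $\gamma_0=x_0,\dots,\gamma_{2m}=x^\star$ on $\gamma$ with spacing at most $\rho/2$, where $m=\lceil D/\rho\rceil$. Put $y_j=R^j\gamma_j\in\mathcal X_E$. Then $\|y_{j+1}-Ry_j\|\le\rho/2$, so one round leads from $y_j$ to $y_{j+1}$. After $2m$ rounds the chain is at $y_{2m}=x^\star$. Lemma 1 completes the proof. ∎

**Remark 3.** Successive rounds may brake into unrelated wells. Each round leaves its well by the route on which it entered, so the number of wells does not affect the bound.

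### D. Reachability along a Single Trajectory

When each coordinate has an actuator, restarts and identification are unnecessary. Consider
$$\dot q=p,\qquad\dot p=-\nabla V(q)+u+d,\qquad H=\tfrac12\|p\|^2+V(q).\tag{11}$$

**Theorem 3 (Reachability without Restarts).** Let $V\ge0$ be unknown, with time scaled so that $\nabla V$ is $1$-Lipschitz. Put $\delta=10^{-5}\min\{\bar u,\epsilon\}$. Suppose that the state is measured at all times, with a continuous error of norm at most $\omega\le10^{-5}\delta$. Given $\gamma$ as in Problem 1, one causal controller, independent of $V$, steers (11) from $x_0$ to $\mathcal B_\epsilon(x^\star)$ within time
$$4\lceil D/\delta\rceil\,(17+4E/\delta^2).$$
Throughout the motion, $\|u\|\le\bar u$ and $\sqrt H\le\sqrt E+\epsilon$.

*Proof.* Since $H\ge0$ and $\nabla H$ is $1$-Lipschitz, $\|\nabla H\|^2\le2H$. Hence $\sqrt H$ is $1$-Lipschitz. Define $y_j=R^j\gamma_j$ as in the previous proof, with $\delta$ in place of $\rho$. It suffices to construct one round from $\mathcal B_\delta(y_j)$ to $\mathcal B_\delta(y_{j+1})$.

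**Step 1: Braking.** Apply $u=0$ for one time unit. During this time $\sqrt H\le\sqrt E+2\delta$. Then apply $u=-\delta\hat p/\|\hat p\|$ until the measured momentum satisfies $\|\hat p\|\le\delta$. While braking,
$$\dot H\le-\delta(\|\hat p\|-\omega)+\omega(\|\hat p\|+\omega)\le-\delta^2/2.$$
The duration $T$ of this phase therefore lies in $[1,\,17+4E/\delta^2]$. Denote its true trajectory by $x^\circ=(q^\circ,p^\circ)$ and its recording by $\hat x^\circ$.

**Step 2: Retracing.** Restart the clock. Let $\xi$ solve $\ddot\xi=-\xi$ with $(\xi,\dot\xi)(T)=y_{j+1}-R\hat x^\circ(0)$. Then $\|(\xi,\dot\xi)\|\le2\delta$ at all times. For $0\le t\le T$, set
$$(q_{\rm ref},p_{\rm ref})=R\hat x^\circ(T-t)+(\xi,\dot\xi)(t),$$
$$u=-\lambda^2(\hat q-q_{\rm ref})-2\lambda(\hat p-p_{\rm ref}),\qquad\lambda=100.$$
The curve $Q(t)=q^\circ(T-t)+\xi(t)$ satisfies $\|\ddot Q+\nabla V(Q)\|\le5\delta+\omega$. Measurement errors change $u$ by at most $2\omega(\lambda^2+2\lambda)\le\delta/4$. Hence $e=q-Q$ and $v=\dot e+\lambda e$ obey
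$$\dot e=-\lambda e+v,\qquad\dot v=-\lambda v+w,\qquad\|w\|\le\|e\|+6\delta.$$

**Step 3: Tracking error.** Let $Z=\max\{\lambda\|e\|/2,\|v\|\}$. Examining whichever term attains the maximum gives $\dot Z\le-\lambda Z/2+6\delta$ almost everywhere. Initially $\|e\|\le2\delta$ and $\|\dot e\|=\|2p^\circ(T)-\dot\xi(0)\|\le5\delta$. Thus
$$Z(t)\le(205e^{-50t}+0.12)\,\delta.$$
We have $\|(e,\dot e)\|\le4Z$, and $(Q,\dot Q)(T)$ is within $\omega$ of $y_{j+1}$. As $T\ge1$, the round ends in $\mathcal B_\delta(y_{j+1})$.

Moreover, $\|u\|\le4\lambda Z+\delta<10^5\delta\le\bar u$. The state stays within $826\delta$ of $Rx^\circ(T-t)$, which gives the energy bound. There are $2\lceil D/\delta\rceil$ rounds, each lasting at most $2(17+4E/\delta^2)$. ∎

**Remark 4.** Consider a chain of $k$ actuated pendula with unknown nearest-neighbor couplings, whose potentials and their second derivatives are uniformly bounded. For endpoints with bounded coordinates, $E=O(k)$ and $D=O(\sqrt k)$. Theorem 3 gives time $O(k^{3/2})$ for any fixed torque bound and tolerance, with no prior data.

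## IV. Lower Bounds

### A. Symplectic Structure without Time Reversal

The next example behaves like a gear train. Each unit of energy lost engages one more gear of ratio two. The drift can be opposed only when nearly all gears are engaged, and the first gear then turns exponentially slowly.

**Theorem 4 (Exponential Reaching Time).** For every integer $K\ge4$ there is an instance of Problem 1 on $\mathbb R^{4K+4}$ with smooth $H$, compact $\mathcal X_E$, canonical $J$, $G=I$ and $d=0$, such that:

1. Assumptions 1 and 2 hold, and $\beta,E,D,1/\bar u,1/\epsilon\le CK^3$.
2. Every admissible input that solves the problem takes time at least $c\,2^K/K$.

*Proof.* Use a canonical pair $(s,v)$ and complex canonical coordinates $\zeta_0,\dots,\zeta_{2K}$. Fix a smooth $\chi$ with $0\le\chi'\le1$, equal to $0$ on $(-\infty,0]$, to $t/3$ on $[1,2]$ and to $1$ on $[3,\infty)$. Put $\chi_j=\chi(s-j)$. For $\vartheta\in\mathbb R/2\pi\mathbb Z$, write $e^{-i2^j\vartheta}\zeta_j=X_j+iY_j$ and define
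$$Q(x,\vartheta)=\sum_j\big[(X_j-\chi_j)^2+Y_j^2\big],\qquad\Gamma(x,\vartheta)=v+\sum_j\chi_j'Y_j.$$
With $r_0=10^{-4}$, let $\mathcal T$ be the set of states with $K<s<2K+2$ for which some $\vartheta$ satisfies $\Gamma=0$ and $Q<r_0^2$.

**Step 1: An angle on $\mathcal T$.** Choose $j_*$ with $s-j_*\in(1,2]$. Wherever $\sqrt Q\le1/144$,
$$\mu:=-\partial_\vartheta\Gamma=\sum_j2^j\chi_j'X_j\ge\frac{2^{j_*}}9-\frac{2^{s+1}}{144}\ge\frac{2^s}{72}.\tag{12}$$

Suppose that two angles, differing by $t$, both certify $x\in\mathcal T$. For $j\le j_*$ we have $\chi_j\ge1/3$, so $2^jt$ is within $10r_0$ of $2\pi\mathbb Z$. Take the representative with $|t|\le10r_0$. Induction on $j$ gives $|2^jt|\le10r_0$, and hence $|t|\le40r_02^{-s}$.

The curve $\vartheta\mapsto(\chi_je^{i2^j\vartheta})_j$ has speed at most $1.2\cdot2^s$. Thus $\sqrt Q\le49r_0<1/144$ between the two angles, and (12) forces $t=0$. By the implicit function theorem, $\mathcal T$ is open and the certifying angle is a smooth function $W$ with
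$$\nabla W=\nabla_x\Gamma/\mu.\tag{13}$$

**Step 2: The Hamiltonian.** On $\mathcal T$, define
$$H_0=h(s)+(K+1)r_0^{-2}Q(x,W(x)),\qquad h(s)=2K+1-s+3K\chi(s-2K).$$
On $[K,2K+2]$ we have $h\ge0$, with $h\ge K+1$ at both endpoints. Hence $\{H_0\le K\}$ is a compact subset of $\mathcal T$.

Let $\psi$ be smooth and nondecreasing, equal to the identity below $K-1$ and constant above $K$, with derivative bounds independent of $K$. Set $H=\psi(H_0)$ on $\mathcal T$, and extend it by that constant.

Near a point with $s=s_0$, rescale the angle as $\vartheta=\vartheta_0+2^{-s_0}t$. The derivatives of $Q$ and $\Gamma$ in $(x,t)$ of orders one to three are then bounded by an absolute constant. Indeed, only boundedly many $\chi_j$ vary with $s$, and the derivatives in $t$ give geometric sums. Also, $|\partial_t\Gamma|\ge1/72$ at that point. Implicit differentiation now bounds the first three derivatives of $H$ by $CK^3$.

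Take $L=CK^3$, $\tau=1/L$ and constant snippets. The variational equations give $\|\partial_aF(x,0)-\tau I\|\le(e-2)\tau$ and $M\le C$. Thus Assumptions 1 and 2 hold with $\beta\le CK^3$.

**Step 3: The angle is hard to decrease.** For fixed $\vartheta$, the pairs $(X_j,Y_j)$ are canonical. Therefore $\{\Gamma,s\}=-1$ and
$$\{Q,\Gamma\}=\partial_sQ+\sum_j\chi_j'\,\partial_{X_j}Q=0.$$
The dependence of $Q$ on $W$ contributes nothing to $\{W,H_0\}$, because $\{W,W\}=0$. By (13), wherever $H<K-1$,
$$\dot W=\frac{-h'(s)+\nabla_x\Gamma^\top u}{\mu}.$$
Choose an absolute $\bar u>0$ with $\bar u\|\nabla_x\Gamma\|\le1$. For $s\le2K$ we have $h'=-1$, so $0\le\dot W\le C2^{-K}$. For $s>2K$, (12) gives $|\dot W|\le CK4^{-K}$. In both cases,
$$-CK4^{-K}\le\dot W\le C2^{-K}.\tag{14}$$

**Step 4: The task.** Let $\gamma$ be given by $s=K+4$, $v=0$ and $\zeta_j=\chi_je^{i2^j\vartheta}$, with $\vartheta$ running from $0$ to $-2^{-K-5}$. It has length at most $1$ and constant energy $E=K-3$.

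Take $\epsilon=cK^{-2}$ with $c$ small. Since $\|\nabla H\|^2\le2LH$, the $\epsilon$-neighborhood of $\mathcal X_E$ lies in $\{H\le K-2\}$, where (14) applies. By (12) and (13), $W$ differs from $W(x^\star)$ by at most $2^{-K-6}$ on $\mathcal B_\epsilon(x^\star)$.

Along any successful trajectory, a continuous lift of $W$ must therefore either decrease by at least $2^{-K-6}$ or increase by at least $1$. By (14), either change takes time at least $c\,2^K/K$. ∎

### B. Dissipation

Conservation of energy cannot be weakened to passivity. The proof is a standard hidden-direction argument.

**Proposition 1 (Dependence on Dimension under Dissipation).** For every $n\ge3$ there is a family of systems $\dot x=-\nu(x)\nabla H+u$, with $H=\|x\|^2/2$, $0\le\nu\le1$ and $\bar u=1$, that satisfy the bounds of Assumptions 1 and 2 with an absolute $\beta$. Each can be steered from $0$ to $x^\star=2e_1$ inside $\mathcal X_2$ within time $6$. However, for any randomized learner with exact measurements and total running time at most $T$, there is a member on which it reaches $\mathcal B_{1/2}(x^\star)$ with probability at most $(1+16T)e^{-(n-1)/32}$.

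*Proof.* For a unit vector $w\perp e_1$, let $\nu$ vanish on the polygonal path through $w/2$, $2w$ and $2e_1$, and equal $1$ at distance at least $1/8$ from it. Take $\nu$ to be a fixed smooth function of $x^\top w$, $x^\top e_1$ and the squared norm of the remaining component. Its derivative bounds are then absolute, and Assumption 2 follows as in Theorem 4. Moving from $0$ to $w/2$ and then along the path takes time less than $6$.

Choose $w$ uniformly. Fix the learner's random choices and run it on the system with $\nu\equiv1$. Its trajectories start at $0$, stay in the unit ball and have total length at most $2T$. They are covered by at most $1+16T$ balls of radius $1/8$, whose centers lie in the unit ball and do not depend on $w$.

Inside the unit ball, the true system differs from this one only where $x^\top w\ge3/8$. So the two runs coincide, and the learner fails, unless some center has $x^\top w\ge1/4$. A uniform unit vector in $\mathbb R^{n-1}$ has component at least $t$ in a given direction with probability at most $e^{-(n-1)t^2/2}$ [14, Lemma 2.2]. A union bound and averaging over $w$ finish the proof. ∎

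## V. Conclusions and Future Work

For locally controllable lossless systems, target reachability can be learned without demonstrations, with a reaching time that has no explicit dependence on dimension. Time reversal makes both time and data polynomial. Under an energy constraint, symplectic structure alone does not.

Several questions remain. The constants are far too conservative for design, and Theorems 1 and 4 leave the optimal exponent open. Theorems 1 and 2 learn a policy for one initial state and use restarts, which we have removed only for (11). Finally, Theorem 4 relies on the energy constraint. We do not know whether unknown symplectic systems can be steered in polynomial time when the energy may be raised freely.

## References

[1] S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, "On the sample complexity of the linear quadratic regulator," *Found. Comput. Math.*, vol. 20, pp. 633–679, 2020.

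[2] R. Siegelmann and E. Mallada, "Data-driven practical stabilization of nonlinear systems via chain policies: Sample complexity and incremental learning," arXiv:2510.03982, 2025.

[3] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606, 2026.

[4] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni, and S. Tu, "The power of learned locally linear models for nonlinear policy optimization," arXiv:2305.09619, 2023.

[5] Y. Meng, T. Shafa, J. Wei, and M. Ornik, "Online learning and control synthesis for reachable paths of unknown nonlinear systems," arXiv:2403.03413, 2024.

[6] Z. Ouyang, J. Liu, and E. Mallada, "Symplectic inductive bias for data-driven target reachability in Hamiltonian systems," arXiv:2604.17213, 2026.

[7] C. Lobry, "Controllability of nonlinear systems on compact manifolds," *SIAM J. Control*, vol. 12, pp. 1–4, 1974.

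[8] M. Hairer, "A probabilistic argument for the controllability of conservative systems," arXiv:math-ph/0506064, 2005.

[9] D. Richeson and J. Wiseman, "Chain recurrence rates and topological entropy," arXiv:0801.1635, 2008.

[10] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, vol. 28, pp. 381–389, 1978.

[11] A. Ovseevich, "Complexity of the minimum-time damping of a physical pendulum," arXiv:1311.5729, 2013.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] R. Joly and C. Laurent, "A note on the semi-global controllability of the semilinear wave equation," arXiv:1209.2605, 2012.

[14] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997, pp. 1–58.
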